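# THE COST OF STRICT DESCENT: MATCHING BOUNDS FOR RANDOMIZED LOCAL SEARCH IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

The analysis of clustering methods for global optimization assumes a local search that is strictly descent: the objective function may not increase anywhere along its path. We determine the cost of this requirement in every fixed dimension $n\ge2$, for functions whose Hessian has a known bound and whose initial level set lies in a given cube. The worst-case expected number of function and gradient evaluations that a randomized procedure needs to produce such a path to a point with gradient norm at most $\varepsilon$ is of exact order $\varepsilon^{-2+1/n}$.

*Key words:* Global optimization, local search, strict descent, evaluation complexity.

## 1. Introduction

Consider a twice continuously differentiable function $f:\mathbb R^n\to\mathbb R$, with gradient $g$ and Hessian $H$, and a starting point $x_0$. A local search procedure is expected to lead from $x_0$ to an *$\varepsilon$-stationary point*, i.e. a point $x$ with $\|g(x)\|\le\varepsilon$.

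In global optimization more is required. *Clustering methods* (Törn, 1978; Boender et al., 1982) start one search in each group of sample points, and rely on it to stay in the part of the level set that the group represents. Rinnooy Kan and Timmer (1987) secure this by assuming that the procedure is *strictly descent*: $f$ must be nonincreasing along the whole polygon through the iterates (cf. Dixon et al., 1975). They observe that this condition cannot be checked by computation, and propose a variant in which it is tested at equally spaced points. Their efficiency results count local searches and leave the cost of a single search aside.

If a bound on the Hessian is known, short steepest descent steps do guarantee strict descent. We ask how far the cost of this guarantee can be reduced. Throughout, $n\ge2$ is fixed, $S=[-1,1]^n$, and

$$\|H(x)\|\le1\quad\forall x\in\mathbb R^n,\qquad \{x\in\mathbb R^n\mid f(x)\le f(x_0)\}\subset\operatorname{int}S. \tag{1}$$

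Only evaluations of $f$ and $g$ are counted, and constants may depend on $n$.

For randomized procedures the answer is $\Theta(\varepsilon^{-2+1/n})$ as $\varepsilon\downarrow0$. This is polynomially less than the classical bound $O(\varepsilon^{-2})$ for steepest descent. In every dimension it is polynomially more than the cost of finding an $\varepsilon$-stationary point without a path. In the plane, strict descent raises the order from $\varepsilon^{-1/2}$ to $\varepsilon^{-3/2}$.

Section 2 specifies the model and reviews earlier work. Section 3 proves the lower bound, which extends to the variant with test points when their spacing is at most a small multiple of $\varepsilon^{1/n}$. Section 4 describes a procedure that attains the bound for strict descent. Section 5 lists the questions that remain.

## 2. Strictly descent procedures

An *instance* is a pair $(f,x_0)$ satisfying (1). A *procedure* receives $x_0$ and $\varepsilon$, evaluates $f$ and $g$ at points chosen adaptively and possibly at random, and returns a continuous path starting at $x_0$. Exact computation with real numbers is free. Trial points need not lie on the path, and points of the path need not have been evaluated.

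The *rise* of a path $\gamma$ is

$$\sup_{s\le t}\,\big[f(\gamma(t))-f(\gamma(s))\big].$$

A *descent path* is a path of rise $0$. A strictly descent procedure must return a polygonal descent path that ends at an $\varepsilon$-stationary point.

The letters $c$ and $C$ denote positive constants that depend only on $n$ and may change between occurrences. By (1),

$$\|g(x')-g(x)\|\le\|x'-x\|,\qquad |f(x')-f(x)-g(x)^{\mathrm T}(x'-x)|\le\tfrac12\|x'-x\|^2. \tag{2}$$

Every descent path from $x_0$ stays in $S$. Since $S$ contains a minimizer, $\|g\|\le2\sqrt n$ on $S$.

A *gradient step* is the segment from $x$ to $x-g(x)$. If $g(x)\ne0$, then $f$ decreases strictly along it, by at least $\frac12\|g(x)\|^2$ in total. Repeated gradient steps therefore form a strictly descent procedure with $O(\varepsilon^{-2})$ evaluations.

The variant of Rinnooy Kan and Timmer is as follows; we write $\eta$ for their spacing parameter. A polygon is *$\eta$-descent* if the values of $f$ at its vertices are nonincreasing and if, on each edge, so are the values at distances $0,\eta,2\eta,\dots$ from the start of that edge.

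**Lemma 1.** *An $\eta$-descent polygon has rise at most $8\eta^2$.*

**Proof.** Parametrize an edge by arc length. The derivative of $f$ is nonpositive somewhere between any two consecutive test points, and somewhere on the edge if the edge is shorter than $\eta$. By (2) it is at most $2\eta$ on the whole edge. Between two points of the edge, a net increase can only come from two end intervals of length at most $\eta$, so it is at most $4\eta^2$. For points on different edges, apply this bound twice and use the monotonicity at the vertices. □

The problem without a path has been studied extensively. The order $\varepsilon^{-2}$ is optimal when the dimension may grow with $1/\varepsilon$ (Carmon et al., 2020). On a cube of fixed dimension, Vavasis (1993) combined a grid with gradient steps to obtain $O(\varepsilon^{-2n/(n+2)})$, and proved a deterministic lower bound of order $\varepsilon^{-1/2}$ for $n=2$. Bubeck and Mikulincer (2020) improved the upper bound to

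$$O\big(\varepsilon^{-2+4/(n+1)}\log(1/\varepsilon)\big), \tag{3}$$

and Hollender and Zampetakis (2023) attained $O(\varepsilon^{-1/2})$ for $n=2$. The recent preprint arXiv:2612.42959 continues this line of work.

These faster methods jump to the best point of a grid, and do not supply a descent path to it. In view of (3), no lower bound for the problem on a cube without a path can imply ours. We know of no earlier upper bound for strict descent under (1) with an exponent below $2$.

## 3. A lower bound

We first construct a function on which every descent path to an $\varepsilon$-stationary point is very long. We then show that a procedure must inspect such a path at many places. Winding valleys are a familiar device in lower bounds (Vavasis, 1993). The difficulty here is that a descent path may stay high on the side of a valley and cut across its turns. All such shortcuts must be excluded without creating stationary points on the way.

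### 3.1. A function on which descent is slow

Let $\Omega$ be the unit sphere in $\mathbb R^n$. In this subsection, subscripts on points of $\Omega$ denote coordinates. Fix a smooth curve $e:\mathbb R\to\Omega$ of period $\frac12$ and a constant $a\in(0,1)$ such that

$$e_j(s)\ge2a\quad\text{for all }j,s,\qquad |e_n(0)-e_n(\tfrac14)|\ge3a. \tag{4}$$

Points are *$\rho$-separated* if their mutual distances are at least $\rho$.

**Lemma 2.** *For every large $K$ there is a smooth diffeomorphism $M$ of $\Omega$ with the following properties.*

(i) *The first and second derivatives of $M$ are bounded by $CK$ and $CK^2$, and the first derivative of $M^{-1}$ is bounded by $CK^{n-2}$.*

(ii) *Let $\omega(t)$ be a path on $\Omega$ along which all coordinates of $z=M(\omega)$ have absolute value at least $a$, and $z_n$ covers an interval of length $a$. Then, for $0<\rho\le1/K$, the path contains at least $cK^{n-2}/\rho$ points that are $\rho$-separated.*

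**Proof.** For $1\le j\le n-2$, let $M_j$ rotate coordinates $j$ and $j+1$ through an angle equal to $K$ times coordinate $j+2$. Put $M=M_{n-2}\circ\dots\circ M_1$, which is the identity if $n=2$. If $R(\theta)$ denotes plane rotation through $\theta$, then $z=M(\omega)$ is given by

$$w_1=\omega_1,\qquad (z_j,w_{j+1})=R(K\omega_{j+2})\,(w_j,\omega_{j+1}),\qquad z_{n-1}=w_{n-1},\quad z_n=\omega_n. \tag{5}$$

Every angle depends on an original coordinate. Hence $M(\omega)=O(K\omega)\,\omega$ for a smooth periodic matrix function $O$ independent of $K$, which gives the bounds on $M$. The inverse is a composition of $n-2$ maps whose derivatives are bounded by $CK$. This proves (i).

For (ii) we show by induction on $i=2,\dots,n$ that a subpath on which $\omega_i$ covers an interval of length $a$ contains $cK^{i-2}/\rho$ points that are $\rho$-separated. This is clear for $i=2$.

Let $i=j+2\ge3$. The interval contains $cK$ subintervals of length $3\pi/K$ at mutual distances at least $1/K$. For each of them, choose a subpath on which $\omega_i$ stays in the subinterval and runs from one end to the other. The vector $(z_j,w_{j+1})$ has norm at least $a$ and remains in an open half-plane, so its argument changes by less than $\pi$. By (5), the argument of $(w_j,\omega_{j+1})$ changes by more than $2\pi$. Thus $\omega_{i-1}$ covers $[-a,a]$, and the induction hypothesis applies. Points from different subintervals are at least $1/K\ge\rho$ apart. □

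**Lemma 3.** *There are constants $\beta,c_0,c_1\in(0,1]$, and for every large $K$ a smooth function $f_0$ and a point $x_0$, with the following properties.*

(i) *The Hessian of $f_0$ has norm at most $\frac12$.*

(ii) *The set $\{f_0\le f_0(x_0)+\beta K^{-2}\}$ lies in the open unit ball, on which $f_0$ varies by at most $2/K$.*

(iii) *Every path of rise at most $\beta K^{-2}$ from $x_0$ to a point with $\|\nabla f_0\|<c_0K^{-n}$ contains at least $c_1K^{n-1}/\rho$ points that are $\rho$-separated, whenever $0<\rho\le1/(5K)$.*

**Proof.** Put $b=a^2/8$. Let $v$ be a smooth function of period $1$ with $|v|\le1-2b$, equal to $1-2b$ on $[0,\frac14]$ and to $-1+2b$ on $[\frac12,\frac34]$. Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-b]$ and to $1$ on $[b,\infty)$. On $\mathbb R\times\Omega$ define

$$u=e(s)^{\mathrm T}z,\qquad B(s,z)=-u+4\psi(v(s)-u),\qquad \Psi(s,z)=s+B(s,z).$$

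The function $\Psi$ has no stationary points. Indeed, its derivative with respect to $u$ is at most $-1$, so its gradient along $\Omega$ vanishes only at $z=\pm e(s)$. There $\partial u/\partial s=0$ and $|v-u|\ge2b$, so $\partial\Psi/\partial s=1$. By periodicity and compactness,

$$|\partial\Psi/\partial s|+\|\nabla_z\Psi\|\ge c. \tag{6}$$

Let $\lambda\ge0$ be smooth and nondecreasing, constant near $0$, with $\lambda(t)=t$ for $t\ge\frac1{10}$. Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[\frac15,\frac45]$ and to $0$ outside $[\frac1{10},\frac9{10}]$. Take $\|x_0\|=\frac12$ and

$$f_0(x)=\beta K^{-1}\lambda(\|x\|)+\beta K^{-2}\chi(\|x\|)\,B(s,z),\qquad s=K\|x\|,\quad z=M(x/\|x\|).$$

By Lemma 2(i), the Hessian has norm at most $C\beta$, uniformly in $K$. This gives (i) for small $\beta$. Since $-1\le B\le5$, the set in (ii) lies in the ball of radius $\frac12+11/K<\frac45$, and the bound on the variation follows as well.

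On the annulus $\frac15\le\|x\|\le\frac45$ we have $f_0=\beta K^{-2}\Psi(s,z)$. The radial derivative is $\beta K^{-1}\partial\Psi/\partial s$. By the bound on $M^{-1}$, the tangential gradient has norm at least $c\beta K^{-n}\|\nabla_z\Psi\|$. Hence (6) yields $\|\nabla f_0\|\ge c_0K^{-n}$ on the annulus. A path as in (iii) must therefore end in the ball of radius $\frac15$.

Let $k$ be an integer with $K/5\le k\le K/2-1$. The path has a subpath that crosses the shell $k+\frac12\le s\le k+\frac34$ without leaving it, and a later one that crosses the shell $k\le s\le k+\frac14$ in the same way. We have

$$\Psi\le k+\tfrac74\ \text{ in the first shell if }u\ge-1+4b,\qquad \Psi\ge k+3\ \text{ in the second shell if }u\le1-4b.$$

Since $\Psi$ can rise by at most $1$, either $u<-1+4b$ throughout the first subpath, or $u>1-4b$ throughout the second. On one of the two subpaths, therefore, $z$ stays within distance $a$ of $\pm e(s)$, with a fixed sign.

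By (4), Lemma 2(ii) applies to $\omega=x/\|x\|$ on this subpath. It provides $cK^{n-2}/\rho$ points whose directions are $5\rho$-separated. Their norms are at least $\frac15$, so the points themselves are $\rho$-separated. Points belonging to different $k$ differ in norm by at least $1/(4K)\ge\rho$. Summing over $k$ proves (iii). □

### 3.2. Hidden bumps

We now add small bumps at random places, a standard technique in the complexity of numerical problems (see Novak, 1988).

**Theorem 4.** *For each $n\ge2$ there is a $c>0$ such that the following holds for $0<\varepsilon\le c$ and $0\le\eta\le c\varepsilon^{1/n}$. Suppose that on every instance a procedure returns, with probability at least $\frac23$, a path of rise at most $\eta^2$ from $x_0$ to an $\varepsilon$-stationary point. Then on some instance its expected number of evaluations is at least*

$$\frac{c\,\varepsilon^{-1+1/n}}{\varepsilon+\eta}. \tag{7}$$

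*In particular, strict descent requires $c\,\varepsilon^{-2+1/n}$ evaluations.*

**Proof.** Take $K=\lfloor(c_0/2\varepsilon)^{1/n}\rfloor$ in Lemma 3, so that $2\varepsilon\le c_0K^{-n}\le C\varepsilon$. Put

$$\rho=A(\varepsilon+\eta),\qquad m=\lfloor c_1K^{n-1}/(2\rho)\rfloor,$$

where $A$ is a large constant to be chosen. Once $A$ is fixed, a small $c$ ensures that $K$ and $m$ are large, that $\rho\le1/(5K)$ and that $\eta^2\le\beta K^{-2}$.

Cover $S$ by finitely many cubes of diameter $\rho/4$ from a regular tiling. To each cube attach a smooth *bump* with values in $[0,\mu\rho^2]$, equal to $\mu\rho^2$ on the cube and supported in the concentric cube of twice the size. We use scaled translates of one function. Each point lies in at most $3^n$ supports, and each support has diameter less than $\rho$. For a small constant $\mu$, independent of $A$, every sum of distinct bumps has Hessian norm at most $\frac12$ and values in $[0,\beta K^{-2}]$.

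Activate the bumps independently with probability $q=12/m$, and let $f$ be $f_0$ plus the active bumps. By Lemma 3, $(f,x_0)$ is always an instance, and so is $(f_0,x_0)$.

Consider a fixed path that is a correct answer for $f_0$. It passes, in this order, through $\rho$-separated points $p_1,\dots,p_{2m}$. The numbers

$$D_i=f_0(p_i)-f_0(p_{i+1})+\eta^2$$

are nonnegative, and their sum is at most $2/K+2m\eta^2$. Hence at least $m/2$ odd indices $i$ satisfy

$$D_i\le\frac4{Km}+4\eta^2\le C\varepsilon\rho+4\eta^2<\mu\rho^2,$$

where the last inequality determines our choice of $A$.

For such an $i$, suppose that the bump of a chosen cube containing $p_{i+1}$ is active, and that $p_i$ lies in the support of no active bump. Then $f(p_{i+1})-f(p_i)>\eta^2$. This event has probability at least $q(1-3^nq)\ge q/2$. The events for different odd $i$ involve disjoint sets of bumps and are independent. The path is therefore a correct answer for $f$ with probability at most

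$$(1-q/2)^{m/2}\le\exp(-3)<\tfrac1{12}.$$

Run the procedure on $f_0$ and on $f$ with the same random numbers, and let $\nu$ be its expected number of evaluations on $f_0$. The run on $f_0$ is independent of the bumps. The two runs agree unless a point evaluated in the run on $f_0$ lies in the support of an active bump, which has probability at most $3^nq\nu$. The run on $f_0$ fails with probability at most $\frac13$. Considering the probability of success on $f$, we obtain

$$\tfrac23\le3^nq\nu+\tfrac13+\tfrac1{12}.$$

Thus $\nu\ge m/(48\cdot3^n)$, which gives (7). □

By Lemma 1, the bound (7), with a smaller $c$, also holds for procedures that return $\eta$-descent polygons. The proof is unchanged if an evaluation reveals all derivatives of $f$ at the point.

## 4. An optimal procedure

Gradient steps are slow only where the gradient is small. Our procedure tries to leave such a place by moving almost horizontally until it finds a larger gradient. We shall see that this can be done cheaply unless the flat region at the current level is large or forms a complete barrier. Neither exception can occur often.

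### 4.1. Contour Search

Let $0<\varepsilon\le1$ and $h_0=\varepsilon^{1/n}$. Each iteration has a *scale* $h\in[h_0,2\sqrt n]$, for which we put

$$r=\frac h{100},\qquad \delta=\frac2{\lceil2000n/h\rceil}\in\Big[\frac h{2000n},\frac h{1000n}\Big].$$

The *grid* divides $S$ into cubes of side $\delta$. A *grid walk* is a sequence of grid points in which consecutive points are joined by a grid edge.

**Lemma 5.** *Let $m$ be a positive integer and let $\gamma:[0,m]\to S$ have speed at most $\delta$ in the norm $\|\cdot\|_1$. Any grid point $v_0$ with $\|v_0-\gamma(0)\|_1\le(n+1)\delta$ starts a grid walk $v_0,\dots,v_m$ with $\|v_i-\gamma(i)\|_1\le(n+1)\delta$ for all $i$.*

**Proof.** Given $v_i$, we have $\|v_i-\gamma(i+1)\|_1\le(n+2)\delta$. If this distance exceeds $n\delta$, some coordinate differs by more than $\delta$, and one grid step reduces the distance by $\delta$. Otherwise any grid step will do. □

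We call such a walk a *shadow* of $\gamma$. The procedure maintains a polygonal descent path from $x_0$, whose current end is denoted by $x$.

**Contour Search**

*Step 1* (Choose the scale). If $\|g(x)\|\le\varepsilon$, stop. Otherwise put $h=\max\{h_0,\|g(x)\|\}$ and $\bar y=f(x)-h^2/4$.

*Step 2* (Descend). Take gradient steps from $x$, forming a polygon $\Gamma$, until its last point $x'$ satisfies $\|g(x')\|\le\varepsilon$, or $\|g(x')\|\ge2h$, or $f(x')\le f(x)-h^2/2$. If one of the first two conditions holds, append $\Gamma$ to the path and go to Step 1.

*Step 3* (Inspect the flat region). Evaluate $f$ and $g$ on the grid, and let

$$Z=\{\text{grid points }v\mid \|g(v)\|\le3h,\ |f(v)-\bar y|\le h^2/8\}.$$

Parametrize $\Gamma$ at constant speed on $[0,m]$, where $m=\lceil\sqrt n\,\mathrm{length}(\Gamma)/\delta\rceil$, and choose a shadow $W=(v_0,\dots,v_m)$. Call the iteration *blocked* if $|Z|>h^{1-n}$ or if every grid walk from $v_m$ to $v_0$ meets $Z$. If it is blocked, append $\Gamma$ and go to Step 1.

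*Step 4* (Escape). Append a polygonal descent path from $x$ to a point with $\|g\|\le\varepsilon$ or $\|g\|\ge2h$, constructed as in Subsection 4.4. Go to Step 1.

We record some estimates. All steps of $\Gamma$ start at points with $\varepsilon<\|g\|<2h$, so $\|g\|\le4h$ on $\Gamma$. The squared step lengths sum to at most $h^2+4h^2$, the second term accounting for the last step. If $h=h_0$, then $\Gamma$ has at most $5h^2/\varepsilon^2=5h^{2-2n}$ steps and length at most $5h^2/\varepsilon=5h^{2-n}$. If $h>h_0$, it is a single step of length $h$. The grid has $O(h^{-n})$ points, and $n\le2n-2$. Hence

$$m\le Ch^{1-n},\qquad\text{and Steps 1–3 use at most }Ch^{2-2n}\text{ evaluations.} \tag{8}$$

Put $I=(\bar y-h^2/16,\ \bar y+h^2/16)$ and $J=(\bar y-h^2/4,\ \bar y+h^2/4)$. Within distance $r$ of a point with $\|g\|\le3h$, the function changes by less than $h^2/16$. For a grid point $v$ and a point $p$ with $\|p-v\|\le r$, this gives

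$$v\in Z\ \Longrightarrow\ f(p)\in J, \tag{9}$$

$$v\notin Z\ \text{ and }\ f(p)\in I\ \Longrightarrow\ \|g(p)\|\ge3h-r. \tag{10}$$

### 4.2. Blocked iterations

**Lemma 6.** *At most $C/h_0$ iterations are blocked.*

**Proof.** Consider the path at the end of any iteration, and let $\hat x$ be its last point. In a blocked iteration the path descends through the whole interval $J$. The intervals $J$ of different blocked iterations are therefore disjoint.

Suppose that $|Z|>h^{1-n}$. By (9), the cubes of side $\delta$ centred at the points of $Z$ lie in $f^{-1}(J)\cap[-2,2]^n$. Their total volume exceeds $\delta^nh^{1-n}\ge ch_0$. Hence there are at most $C/h_0$ such iterations.

Suppose instead that every grid walk from $v_m$ to $v_0$ meets $Z$. Form a route from the end of $\Gamma$ back to its start: follow the descent path to $\hat x$, then the straight segment to $x_0$, and then the descent path to the start of $\Gamma$. Shadow this route from $v_m$, and join the end of the shadow to $v_0$ by a shortest grid walk. All points of the resulting walk are within $3(n+1)\delta\le r/2$ of the route, and one of them belongs to $Z$.

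By (9), the route has a point $p$ such that $f\in J$ on the ball of radius $r/2$ around $p$. On the first and last parts of the route, $f\notin J$. Thus $p$ lies on the segment $[\hat x,x_0]$, whose ends are outside the ball. The segment therefore meets $f^{-1}(J)$ in a set of length at least $r\ge h_0/100$. Its total length is at most $2\sqrt n$, so there are at most $C/h_0$ iterations of this kind as well. □

### 4.3. A surface that carries the contours

In this subsection and the next we fix an iteration that reaches Step 4. We attach a surface to $\Gamma$ in such a way that a level curve leaving $\Gamma$ at a level in $I$ can only end where the gradient is large. Following a level curve to its other end is the idea of Hirsch's (1963) proof of the no-retraction theorem.

**Lemma 7.** *Without further evaluations, one can construct a compact surface $\Sigma$ with boundary, glued from $N\le Ch^{1-n}$ unit squares, and a continuous map $\Phi:\Sigma\to S$ with the following properties.*

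(i) *On each unit square, $\|\Phi(\xi)-\Phi(\xi')\|\le r\|\xi-\xi'\|_\infty$ and $\|g\circ\Phi\|\le5h$.*

(ii) *An arc of $\partial\Sigma$ consisting of $m$ sides, called the base, is mapped homeomorphically onto $\Gamma$.*

(iii) *The image of every other side in $\partial\Sigma$ lies within distance $r$ of a grid point outside $Z$.*

**Proof.** Let $W'$ be a grid walk from $v_m$ to $v_0$ that avoids $Z$. Since $S$ is contractible, the closed walk formed by $W$ and $W'$ is, modulo $2$, the boundary of a set $D$ of two-dimensional grid squares. Let $D_Z$ consist of the squares of $D$ whose four corners are in $Z$. Then $|D_Z|\le C|Z|\le Ch^{1-n}$.

Take one unit square for each member of $D_Z$, mapped affinely onto it. Add the strip $[0,m]\times[0,1]$, with

$$\Phi(s,t)=(1-t)\Gamma(s)+tW(s),$$

where $W$ is interpolated linearly. The lower side of the strip is the base. As $\|\Gamma(s)-W(s)\|\le(n+3)\delta$ and $(n+4)\delta\le r$, properties (i) and (ii) hold. The bound on $N$ follows from (8).

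The $m$ upper sides of the strip and the sides of the other squares are mapped onto grid edges. For each grid edge, glue the sides mapped onto it in pairs, compatibly with $\Phi$, leaving at most one over. Identify corners only as these gluings require. Gluing sides of polygons in pairs always produces a surface with boundary.

Each grid edge occurs an even number of times in $W$, $W'$ and the squares of $D$ together. A side that is left over is therefore mapped onto an edge of $W'$ or of a square in $D\setminus D_Z$. The two ends of the strip are mapped within $r$ of $v_0$ and $v_m$, which lie on $W'$. This proves (iii). □

We next subdivide $\Sigma$ into cells whose size is proportional to the gradient. This is a decomposition of the type introduced by Whitney (1934). Related subdivisions are used to trace implicit curves (Plantinga and Vegter, 2004).

Put $G=\max\{\|g\circ\Phi\|,\varepsilon/2\}\le5h$. For a dyadic subsquare $Q$ of a unit square, let $d(Q)$ be $r$ times its side length. Both the diameter of $\Phi(Q)$ and the variation of $G$ on $Q$ are at most $d(Q)$. Call $Q$ *small* if $G\ge30\,d(Q)$ at its centre. Dyadic subsquares of a small square are small, and so is every square with $d(Q)\le\varepsilon/60$.

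The maximal small squares, called *leaves*, thus form a finite tiling of $\Sigma$. On a leaf $Q$,

$$29\,d(Q)\le G\le500\,d(Q). \tag{11}$$

For the upper bound, either $Q$ is a unit square and $G\le5h=500r$, or its parent is not small and $G\le62\,d(Q)$. By (11), leaves that touch differ in size by a bounded factor.

Join the centre of each leaf to all corners of leaves on its boundary. This divides each leaf into a bounded number of triangles, which meet edge to edge. Let $F$ be the function on $\Sigma$ that is affine on each triangle and agrees with $f\circ\Phi$ at the vertices. It is strictly decreasing along the base. For a triangle $T$ in a leaf $Q$, write $d_T=d(Q)$. By (2), (11) and a comparison of areas,

$$\max_TF-\min_TF\le Cd_T^2,\qquad \sum_Td_T^2\le CNh^2. \tag{12}$$

The procedure computes only those parts of this triangulation that it needs. Two evaluations decide whether a dyadic square is a leaf, and a leaf has a bounded number of candidate neighbours along its sides. Hence *passing from a triangle to an adjacent one, and finding $F$ on it, costs $O(1)$ evaluations*.

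A level $y$ is *regular* if it is not the value of $F$ at a vertex. The set $\{F=y\}$ then consists of disjoint closed curves and arcs with ends on $\partial\Sigma$. Its intersection with a triangle $T$, if nonempty, will be called the *segment* $(T,y)$.

A descending walk drifts from one level to another, so it needs compatible directions on all levels. On an oriented surface we could keep the higher values on the left. However, $\Sigma$ need not be orientable. The next lemma overcomes this by discarding some of the segments.

**Lemma 8.** *With an expected number of $O(N^2)$ evaluations one can, with probability $1$, declare certain segments with regular levels in $I$ admissible, and direct them, so that the following holds.*

(i) *The admissible levels of a triangle $T$ form a finite union $Y_T$ of intervals. Once $F$ is known on $T$, this set and the directions require no further evaluations.*

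(ii) *If an admissible segment ends on an edge not in $\partial\Sigma$, the segment of the same level across that edge is admissible and begins there.*

(iii) *No admissible segment ends on the base. The levels of those that begin on the base have measure at least $h^2/16$.*

**Proof.** Put $\zeta=h^2/(64N)$ and $\Lambda=U+\zeta\mathbb Z$, with $U$ uniform on $[0,\zeta)$. With probability $1$ all levels in $\Lambda$ are regular. Let $\mathcal C$ be the union of those components of $F^{-1}(\Lambda)$ that meet a side of a unit square.

We first compute $\mathcal C$. In each unit square, examine the dyadic subsquares that touch its boundary, from large to small. If $Q$ is a leaf, compute its triangles. Otherwise the values of $F$ on $Q$ are within $31\,d(Q)^2$ of the value of $f\circ\Phi$ at the centre. Pass to the children of $Q$ only if this range meets $\Lambda$, an event of probability at most $62\,d(Q)^2/\zeta$. At most $4\cdot2^k$ subsquares of side $2^{-k}$ touch the boundary, so the expected cost is at most

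$$CN\Big(1+\sum_{k\ge0}2^k\,4^{-k}r^2/\zeta\Big)=O(N^2).$$

This finds all points of $\mathcal C$ on the sides. Now trace the curves from triangle to triangle. By (12), the expected number of segments with levels in $\Lambda$ is at most $C\sum_Td_T^2/\zeta=O(N^2)$.

Call the components of $\Sigma\setminus\mathcal C$ *pieces*, and the components of $\mathbb R\setminus\Lambda$ *gaps*. We claim that, on the points of a piece that lie on sides of unit squares, $F$ takes its values in a single gap.

Inside a unit square, $\mathcal C$ consists of disjoint arcs joining boundary points, and these cut the square into discs. Any other component of $F^{-1}(\Lambda)$ in such a disc is a closed curve at positive distance from the boundary of the disc. Take a thin collar of that boundary within the disc, and remove $\mathcal C$ from it. The remaining set is connected and $F$ avoids $\Lambda$ on it, so $F$ maps it into one gap. A piece is obtained by gluing such discs along parts of sides, and the claim follows.

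Since $F$ is strictly monotone on the base, each piece meets the base in at most one interval, on which $F$ varies by at most $\zeta$.

At most $4N$ pieces are nonorientable. Indeed, each such piece contains a Möbius band. The core curves of disjoint Möbius bands have the identity as their matrix of intersection numbers modulo $2$, so they are linearly independent in $H_1(\Sigma;\mathbb Z_2)$. The dimension of this space is at most the number of sides, which is at most $4N$.

Declare a segment admissible if its level is regular and in $I\setminus\Lambda$, and if it lies in an orientable piece. Orient each such piece, and direct its segments with the higher values on the left. If the piece meets the base, choose the orientation for which the segments begin there. This is possible because it meets the base in one interval, on which $F$ is monotone.

The pieces and their orientations are determined by $\mathcal C$ and these choices, which gives (i) and (ii). Finally, the values of $F$ on the base cover $I$, so the admissible ones have measure at least $h^2/8-4N\zeta=h^2/16$. □

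### 4.4. The escape

The function $F$ only approximates $f\circ\Phi$. The following lemma will turn a small drop across a triangle into a true descent path.

**Lemma 9.** *Let $d>0$, $0<\kappa\le1$ and $\|g(z)\|\ge30d$. Let $p$ and $p'$ lie within distance $d$ of $z$, with $\Delta=f(p)-f(p')\ge\kappa d^2$. Then a polygonal descent path from $p$ to $p'$ can be found with $O(1/\kappa)$ evaluations.*

**Proof.** Put $\sigma=\|g(z)\|$ and $w=g(z)/\sigma$. On the ball of radius $15d$ around $z$ we have $g^{\mathrm T}w\ge\sigma/2$ and $\|g\|\le3\sigma/2$. In particular, $\Delta\le3\sigma d$.

Let $l=\lceil676/\kappa\rceil$ and $t_i=f(p)-i\Delta/(2l)$. Starting from $q_0=p$, put

$$q_{i+1}=q_i+u_i,\qquad u_i=(p'-p)/l+s_iw\qquad(0\le i<l),$$

where $s_i$ is determined by $f(q_i)+g(q_i)^{\mathrm T}u_i=t_{i+1}$. We show by induction that

$$|f(q_i)-t_i|\le\Delta/(4l),\qquad \|q_i-p\|\le13di/l. \tag{13}$$

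If (13) holds for $i$, then $-3\Delta/(4l)\le g(q_i)^{\mathrm T}u_i\le-\Delta/(4l)$. Hence

$$\tfrac12\sigma|s_i|\le\frac{3\Delta}{4l}+\frac{3\sigma d}l\le\frac{21\sigma d}{4l}.$$

It follows that $\|u_i\|\le13d/l$ and $\|u_i\|^2\le\kappa d^2/(4l)\le\Delta/(4l)$. By (2), this gives (13) for $i+1$. It also shows that the derivative of $f$ along the step is at most $g(q_i)^{\mathrm T}u_i+\|u_i\|^2\le0$.

The point $q_l$ differs from $p'$ by a multiple of $w$, and $f(q_l)\ge f(p)-\frac34\Delta>f(p')$. As $f$ is increasing in the direction $w$ throughout the ball, the straight line from $q_l$ to $p'$ completes the descent path. □

**Lemma 10.** *Step 4 can be carried out with an expected number of $O(h^{2-2n})$ evaluations.*

**Proof.** Apply Lemmas 7 and 8. By (12) we can take $\kappa=c/N\le1$ such that

$$\kappa\sum_Td_T^2\le h^2/32. \tag{14}$$

We define a walk on the admissible segments. At $(T,y)$ the walk *fails* if the part of $Y_T$ below $y$ has measure at most $\kappa d_T^2$. Otherwise let $y'<y$ be the level in $Y_T$ for which $Y_T\cap(y',y)$ has measure $\kappa d_T^2$. If the segment $(T,y')$ ends on $\partial\Sigma$, the walk *succeeds*. If not, it moves to the segment of level $y'$ that begins where $(T,y')$ ends. We ignore the finitely many $y$ for which $y'$ is not well defined. Each move lowers the level by at least $\kappa\min_Td_T^2$, so every walk terminates.

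Give the set of admissible segments the measure that is the sum of the Lebesgue measures on the sets $Y_T$. We use the counting argument behind the recurrence theorem of Kac (1947). Lowering the level within $Y_T$ is injective and preserves measure. So does passing to the next segment. The move $\Theta$ therefore has both properties on its domain.

Let $\mathcal A$ be the set of admissible segments that begin on the base, and let $\mathcal A_k$ be the set of positions after $k$ moves of the walks from $\mathcal A$ that last that long. No element of $\mathcal A$ is in the image of $\Theta$. By injectivity, the sets $\mathcal A_0,\mathcal A_1,\dots$ are disjoint. This has two consequences:

- The starting segments whose walks fail have measure at most that of the set of failing positions, which is at most $h^2/32$ by (14).
- The integral over $\mathcal A$ of the number of positions visited is at most the total measure, which is $O(Nh^2)$ by (12).

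An *attempt* draws $y$ uniformly from $I$, locates the segment of level $y$ on the base, and runs the walk if that segment is admissible. To locate it, find the unit side of the base on which $F=y$ and bisect until a leaf is reached. A square $Q$ on the base that is not small is visited with probability at most $Cd(Q)^2/h^2$. Summing over these squares shows that the location costs $O(N)$ evaluations in expectation.

Since $I$ has length $h^2/8$, Lemma 8(iii) shows that an attempt succeeds with probability at least $\frac14$. It visits $O(N)$ positions in expectation. We repeat independent attempts until one succeeds. The expected cost of all attempts, and the expected length of the successful walk, are then $O(N)$.

It remains to convert the successful walk $(T_1,y_1),\dots,(T_k,y_k)$ into a path. Let $y_{k+1}$ be its final lowered level and put $d_i=d_{T_i}$, so that $y_{i+1}\le y_i-\kappa d_i^2$. Let $E_0$ be the edge of $T_1$ on the base, and let $E_i$ be the edge on which the segment $(T_i,y_{i+1})$ ends.

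Let $p_0\in\Gamma$ be the image of the higher end of $E_0$, so that $f(p_0)\ge y_1$. For $i\ge1$, the values of $f\circ\Phi$ at the ends of $E_i$ lie on opposite sides of $y_{i+1}$. If $E_i$ is parametrized by $[0,1]$, then $f\circ\Phi$ has Lipschitz constant $O(d_i^2)$ on it, by (11). Bisection with $O(\log(2/\kappa))$ evaluations therefore gives a point $p_i\in\Phi(E_i)$ with

$$y_{i+1}\le f(p_i)\le y_{i+1}+\tfrac12\kappa d_i^2.$$

Thus $f(p_{i-1})-f(p_i)\ge\frac12\kappa d_i^2$. Both points lie within $d_i$ of the image $z_i$ of the centre of the leaf containing $T_i$.

Follow $\Gamma$ from $x$ to $p_0$, and then treat $i=1,\dots,k$ in turn. If $\|g(z_i)\|<\varepsilon/2$, then $d_i\le\varepsilon/60$ because the leaf is small. In that case $p_{i-1}$ is $\varepsilon$-stationary, and we end the path there. Otherwise $\|g(z_i)\|\ge30d_i$, and Lemma 9 extends the path to $p_i$ with $O(1/\kappa)=O(N)$ evaluations.

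Suppose that $p_k$ is reached. The edge $E_k$ lies in $\partial\Sigma$, and by Lemma 8(iii) it is not on the base. By continuity, $\Phi(E_k)$ contains a point where $f=y_{k+1}\in I$. By Lemma 7(iii) and (10), the gradient norm there is at least $3h-r$. Hence $\|g(p_k)\|\ge3h-2r\ge2h$, as required.

The total expected cost is $O(N^2)=O(h^{2-2n})$. □

### 4.5. The number of evaluations

An iteration that is not blocked either reaches an $\varepsilon$-stationary point or is followed by an iteration with at least twice its scale. By Lemma 6, the iterations can therefore be divided into $O(1/h_0)$ runs, within each of which the scale at least doubles from one iteration to the next. All scales lie in $[h_0,2\sqrt n]$. Whatever the random choices, the number of iterations is bounded and

$$\sum_{\text{iterations}}h^{2-2n}\le\frac C{h_0}\sum_{j\ge0}(2^jh_0)^{2-2n}\le Ch_0^{1-2n}=C\varepsilon^{-2+1/n}.$$

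By (8) and Lemma 10, the expected cost of an iteration, given the preceding ones, is at most $Ch^{2-2n}$. Summing these conditional expectations gives the upper bound.

**Theorem 11.** *Let $n\ge2$ and $0<\varepsilon\le1$. On every instance satisfying* (1), *Contour Search stops with probability $1$ and returns a polygonal descent path from $x_0$ to an $\varepsilon$-stationary point. Its expected number of evaluations is at most $C\varepsilon^{-2+1/n}$, where $C$ depends only on $n$.* □

A polygonal descent path is $\eta$-descent for every $\eta$. Lemma 1 and Theorems 4 and 11 now combine as follows.

**Corollary 12.** *For fixed $n\ge2$ and instances satisfying* (1), *the least worst-case expected number of evaluations of a randomized strictly descent procedure is $\Theta(\varepsilon^{-2+1/n})$ as $\varepsilon\downarrow0$. The order is the same if failure with probability $\frac13$ is allowed, or if the path need only be $\eta$-descent for a given $\eta\le\varepsilon$.* □

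## 5. Concluding remarks

The results above do not affect the validity of theorems that assume a strictly descent search. They determine what it costs to guarantee that assumption under (1). No choice of search directions or line searches can improve on the steepest descent bound by more than a factor of order $\varepsilon^{-1/n}$, and this factor can be attained. Contour Search serves to establish the exponent: it evaluates grids over all of $S$, and its constants grow rapidly with $n$.

Three questions remain. First, the upper bound uses randomization, so for deterministic procedures we only know that the cost lies between the orders $\varepsilon^{-2+1/n}$ and $\varepsilon^{-2}$. Second, the exact cost of $\eta$-descent is not determined when $\eta$ is much larger than $\varepsilon$. Third, the functions of Section 3 have large third derivatives, and a known Lipschitz constant for the Hessian would require a new analysis.
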